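# Adversarial Inversion from a Single Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bidirectional Generative Adversarial Network (BiGAN) trains an encoder and a generator without ever composing them. Nevertheless, the main theorem of Donahue, Krähenbühl and Darrell states that an optimal deterministic encoder and generator invert each other almost everywhere. The existing proof constructs the optimal discriminator as a Radon–Nikodym derivative, converts the objective into a Jensen–Shannon divergence, and deduces that two joint distributions agree. We show that none of these steps is needed. The theorem follows from the inequality $t(1-t)\le 1/4$ and the value of the objective at one explicit discriminator. The same calculation gives a tight bound on the probability of a reconstruction error away from the optimum.

## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) learn a generator $G$ that turns latent vectors into data. BiGANs (Donahue et al., 2017) add an encoder $E$ running in the opposite direction, and ask the discriminator to tell encoder pairs $(x,E(x))$ from generator pairs $(G(z),z)$. The justification for this design is the *inversion theorem*, Theorem 2 of that paper: at the optimum, $G(E(x))=x$ and $E(G(z))=z$ almost surely.

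Its proof begins by finding the best discriminator. But to show that a pair is not optimal, it is enough to find a discriminator that beats chance against it. Can one be written down directly whenever reconstruction fails?

The discriminator in Table 1 does this. It checks which of the two modules could have produced its input, and answers $1/2$ when the check is inconclusive. It never does worse than a coin toss, and it gains exactly one bit on every sample that fails to be reconstructed. Sections 3.1 and 3.2 turn this observation into a complete proof, which uses no earlier result. The rest of the paper consists of extensions and comparisons.

| | $x=G(z)$ | $x\ne G(z)$ |
|---|:---:|:---:|
| $z=E(x)$ | $1/2$ | $1$ |
| $z\ne E(x)$ | $0$ | $1/2$ |

*Table 1: The discriminator $D_0(x,z)$. It does not depend on the data or latent distribution.*

The closest earlier idea is the informal argument of Donahue et al. (2017, Section 3.2). They observe that a perfect discriminator is certain of its answer when exactly one of the two equations holds, so the entries $0$ and $1$ in Table 1 are theirs. Their formal proof takes the longer route through divergences. Our contribution is to put $1/2$ in the remaining cells and evaluate the result, giving up optimality of the discriminator. Bounding an adversarial objective by a test function is a standard device (Nguyen et al., 2010; Nowozin et al., 2016), and discriminators that separate supports appear in Arjovsky & Bottou (2017).

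Dumoulin et al. (2017), who introduced the same model independently, sketch the divergence argument and refer to Donahue et al. for the full proof. Rubenstein et al. (2018) follow the same route for related objectives.

## 2 Preliminaries

Let $P_X$ and $P_Z$ be probability measures on a data space $\Omega_X$ and a latent space $\Omega_Z$. No densities are assumed. We take the spaces to be Borel subsets of Euclidean spaces and all maps to be measurable. (Sections 3.1 and 3.2 work on any measurable spaces in which the graphs of $E$ and $G$ are measurable.)

An encoder $E$ takes $x\in\Omega_X$ to a point of $\Omega_Z$, and a generator $G$ takes $z\in\Omega_Z$ to a point of $\Omega_X$. Either may be stochastic, and we call it *deterministic* if it is a function. Write $P_{EX}$ for the law of $(x,E(x))$ with $x\sim P_X$, and $P_{GZ}$ for the law of $(G(z),z)$ with $z\sim P_Z$. For a discriminator $D:\Omega_X\times\Omega_Z\to[0,1]$, the BiGAN objective is

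$$
V(D,E,G):=\mathbb E_{P_{EX}}[\log D]+\mathbb E_{P_{GZ}}[\log(1-D)],
\qquad
C(E,G):=\sup_D V(D,E,G).
$$

Both integrands are nonpositive, so $V$ is well defined in $[-\infty,0]$.

A pair $(E,G)$ is *optimal* if it is a global minimizer of $C$. As in Donahue et al. (2017, Appendix A.3), the objective is defined for stochastic and deterministic pairs alike, while the inversion theorem concerns deterministic ones. Section 4.3 covers the other possible readings of "optimal."

## 3 Reconstruction Discriminators

**Definitions.** For deterministic $E$ and $G$, the two reconstruction error probabilities are

$$
\varepsilon_X:=P_X\{x: x\ne G(E(x))\},\qquad
\varepsilon_Z:=P_Z\{z: z\ne E(G(z))\}.
$$

The *reconstruction discriminator* of Table 1 is

$$
D_0(x,z):=\tfrac12\left(1+\mathbf 1_{[x\ne G(z)]}-\mathbf 1_{[z\ne E(x)]}\right)\in\{0,\tfrac12,1\}.
$$

### 3.1 Optimal value

We first check that no discriminator beats chance against an optimal pair.

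**Proposition 1.** *If $P_{EX}=P_{GZ}$, or if $(E,G)$ is optimal, then $C(E,G)\le-\log4$.*

*Proof.* If the two laws agree, every $D$ satisfies $V=\mathbb E_{P_{EX}}[\log(D(1-D))]\le\log\frac14$. They do agree for the encoder and generator that ignore their inputs and sample from $P_Z$ and $P_X$ respectively, since both laws are then $P_X\otimes P_Z$. An optimal pair does at least as well as this one. $\square$

### 3.2 Optimal pairs are inverses

Intuitively, an encoder pair always passes the test $z=E(x)$, and it passes the test $x=G(z)$ exactly when $x$ is reconstructed. A reconstruction error therefore reveals where the pair came from. The same is true of generator pairs. The following theorem counts what the discriminator gains from these errors.

**Theorem 1.** *All deterministic $E$ and $G$ satisfy*

$$
C(E,G)\ \ge\ V(D_0,E,G)\ =\ -\log4+(\varepsilon_X+\varepsilon_Z)\log2. \tag{1}
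$$

*In particular, if $(E,G)$ is optimal, then $G(E(x))=x$ for $P_X$-almost all $x$ and $E(G(z))=z$ for $P_Z$-almost all $z$.*

*Proof.* The second indicator in $D_0$ vanishes at $(x,E(x))$, and the first vanishes at $(G(z),z)$. Hence, for every $x$ and $z$,

$$
\begin{aligned}
\log D_0(x,E(x))&=-\log2+\mathbf 1_{[x\ne G(E(x))]}\log2,\\
\log\bigl(1-D_0(G(z),z)\bigr)&=-\log2+\mathbf 1_{[z\ne E(G(z))]}\log2.
\end{aligned}
$$

Taking expectations and adding gives (1). An optimal pair has $C(E,G)\le-\log4$ by Proposition 1, so $\varepsilon_X=\varepsilon_Z=0$. $\square$

This completes the proof of the inversion theorem.

### 3.3 Relationship to reconstruction losses

Donahue et al. (2017, Theorem 3) express $C$ through reconstruction indicators weighted by logarithms of Radon–Nikodym derivatives. In (1) the weights are constant: $V(D_0,E,G)$ is an affine function of the ordinary zero–one autoencoder loss.

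Other losses work equally well. On each of the two spaces, let $\ell(u,v)\in[0,1]$ be a loss that vanishes exactly when $u=v$, and put

$$
D_\ell(x,z):=\tfrac12\bigl(1+\ell(x,G(z))-\ell(z,E(x))\bigr).
$$

The same two substitutions give

$$
V(D_\ell,E,G)=-\log4+\mathbb E_{P_X}\log\bigl(1+\ell(x,G(E(x)))\bigr)+\mathbb E_{P_Z}\log\bigl(1+\ell(z,E(G(z)))\bigr).
$$

This exceeds $-\log4$ unless $\varepsilon_X=\varepsilon_Z=0$. Proposition 1 remains valid when the supremum is restricted to a class of discriminators. The inversion theorem therefore holds for any class that contains some $D_\ell$ for the pair in question.

For example, if $E$ and $G$ are continuous, the choice $\ell(u,v)=\min\{\frac12,\|u-v\|\}$ shows that continuous discriminators with values in $[\frac14,\frac34]$ suffice.

### 3.4 Stochastic & generalized BiGANs

Suppose that only $G$ is deterministic. Dropping the second indicator from $D_0$ gives a discriminator of value

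$$
-\log4+P_{EX}\{(x,z):x\ne G(z)\}\log2.
$$

At the optimum, $G$ therefore recovers $x$ almost surely from its random code. The case in which only $E$ is deterministic is symmetric.

Donahue et al. (2017, Section 3.5) also consider fixed maps $g_X:\Omega_X\to\Omega_X'$ and $g_Z:\Omega_Z\to\Omega_Z'$, such as downsampling, with $E:\Omega_X\to\Omega_Z'$ and $G:\Omega_Z\to\Omega_X'$. The discriminator then compares

$$
\varphi(x):=(g_X(x),E(x))\qquad\text{with}\qquad\psi(z):=(G(z),g_Z(z)).
$$

They state the following extension without proof. It follows from the same construction.

**Theorem 2.** *If a deterministic pair is optimal for the generalized objective, then $\varphi(x)\in\psi(\operatorname{supp}P_Z)$ for $P_X$-almost all $x$, and $\psi(z)\in\varphi(\operatorname{supp}P_X)$ for $P_Z$-almost all $z$.*

*Proof.* See Appendix A.1.

## 4 Evaluation

We compare the argument with the existing one, and then show that using a suboptimal discriminator costs nothing in the constant.

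### 4.1 Baseline proofs

The proof of Donahue et al. (2017), which is also the one sketched by Dumoulin et al. (2017), has four stages.

1. Construct $dP_{EX}/d(P_{EX}+P_{GZ})$ by the Radon–Nikodym theorem, and show by pointwise maximization that it is the best discriminator.
2. Substitute it into $V$ and identify a Jensen–Shannon divergence.
3. Use the equality case of the nonnegativity of that divergence to obtain $P_{EX}=P_{GZ}$.
4. Transfer each set of reconstruction failures from one joint law to the other, where it has measure zero.

The last stage is elementary, and the analytic work lies in the first three. Sections 3.1 and 3.2 replace all four. In particular, they neither assume nor prove that an optimal pair has $P_{EX}=P_{GZ}$, and they do not need a best discriminator to exist. For readers who want the equality of joint laws as well, Appendix A.2 derives it from another explicit discriminator.

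### 4.2 Tightness

Let $P_X$ and $P_Z$ be uniform on $[0,1)$, and fix $\varepsilon\in[0,1]$. Let $G$ be the identity. Let $E$ exchange the two halves of $[0,\varepsilon)$ by translation and fix all other points. Then $\varepsilon_X=\varepsilon_Z=\varepsilon$. For any $D$, discarding the nonpositive contributions from $[0,\varepsilon)$ gives

$$
V(D,E,G)\le\int_\varepsilon^1\log\bigl(D(t,t)(1-D(t,t))\bigr)\,dt\le-(1-\varepsilon)\log4.
$$

The right side equals $-\log4+2\varepsilon\log2$. Thus equality holds in (1) for every $\varepsilon$, and the constant $\log2$ cannot be improved.

### 4.3 Discussion

Theorem 1 uses optimality only through the inequality $C(E,G)\le-\log4$. By Proposition 1, it therefore also applies if "optimal" is taken to mean that $C=-\log4$, that the joint laws agree, or that the pair minimizes $C$ within a family containing some pair whose joint laws agree. The family of all deterministic pairs has this property whenever $P_X$ and $P_Z$ have no atoms, and in particular whenever they have densities (Appendix A.3).

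Some such condition is necessary if the minimum is restricted to deterministic pairs. If $\Omega_X$ is a single point and $P_Z$ is a fair coin, there are only two such pairs, and both have $\varepsilon_Z=1/2$.

Inequality (1) also applies away from the optimum, a case raised by Zhang et al. (2018). If $C(E,G)\le-\log4+\eta$, then

$$
\varepsilon_X+\varepsilon_Z\le\eta/\log2.
$$

Like the original theorem, this is a statement about the population objective and a sufficiently rich discriminator. Since $D_0$ and $D_\ell$ contain copies of $E$ and $G$, it is compatible with the negative results of Arora et al. (2017) for discriminators of bounded capacity.

## Appendix A: Additional proofs

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Proof of Theorem 2 (generalized BiGAN)

Proposition 1 carries over. Let the encoder and generator output $g_Z(z')$ and $g_X(x')$ for fresh samples $z'\sim P_Z$ and $x'\sim P_X$. Their joint laws are the same product measure, so an optimal pair has $C\le-\log4$.

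Images of Borel sets need not be Borel, so we work with subsets of the two images. Lusin's theorem gives compact sets $K_n\subseteq\operatorname{supp}P_X$ with $P_X(K_n)>1-1/n$ such that $\varphi|_{K_n}$ is continuous. Then $A:=\bigcup_n\varphi(K_n)$ is a countable union of compact sets, hence Borel. It lies in $\varphi(\operatorname{supp}P_X)$ and contains $\varphi(x)$ almost surely. Construct $B\subseteq\psi(\operatorname{supp}P_Z)$ in the same way, and set

$$
D(w):=\tfrac12\left(1+\mathbf 1_{[w\notin B]}-\mathbf 1_{[w\notin A]}\right).
$$

Almost surely, the second indicator vanishes at $\varphi(x)$ and the first vanishes at $\psi(z)$. As in Theorem 1,

$$
-\log4\ \ge\ V(D,E,G)=-\log4+\bigl(P_X\{\varphi\notin B\}+P_Z\{\psi\notin A\}\bigr)\log2.
$$

Both probabilities are therefore zero. $\square$

### A.2 Equality of joint laws at the optimum

The following is Theorem 1 of Donahue et al. (2017). The bound in our proof is the known sharp comparison between Jensen–Shannon divergence and total variation (see Sason, 2015, Proposition 3), obtained here directly from $V$.

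**Proposition 2.** *The minimum of $C$ is $-\log4$, and it is attained exactly when $P_{EX}=P_{GZ}$. In that case $D\equiv\frac12$ is an optimal discriminator.*

*Proof.* The constant discriminator $\frac12$ always has value $-\log4$. By Proposition 1, it remains to show that $C>-\log4$ when the laws differ.

Choose a set $R$ with $\delta:=P_{EX}(R)-P_{GZ}(R)>0$. Let $D=\frac{1+\delta}2$ on $R$ and $D=\frac{1-\delta}2$ elsewhere. With the convention $0\log0=0$,

$$
V(D,E,G)+\log4=(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)>0,
$$

because $u\log u>u-1$ for all $u\ge0$ with $u\ne1$. $\square$

### A.3 Minimizing over deterministic pairs

**Proposition 3.** *If $P_X$ and $P_Z$ have no atoms, some deterministic pair satisfies $P_{EX}=P_{GZ}$.*

This existence fact is classical. Ulyanov et al. (2017, Appendix A) invoke it in a similar setting.

*Proof.* For an atomless probability measure on a standard Borel space, there is a Borel isomorphism onto $[0,1]$ carrying it to Lebesgue measure (Kechris, 1995, Theorem 17.41). Let $h_X$ and $h_Z$ be such maps for $P_X$ and $P_Z$, and put $E=h_Z^{-1}\circ h_X$ and $G=E^{-1}$. If $x\sim P_X$, then $z:=E(x)$ has law $P_Z$, and $(x,E(x))=(G(z),z)$. $\square$
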